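# Doubly-Robust Off-Policy Evaluation with Unknown and Adaptively Changing Logging Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an off-policy evaluation (OPE) estimator for Markov decision processes, `DRDrift`, for logs in which every episode has its own unknown logging policy. Lee and Paik (2024) prove asymptotic normality when one parameter of a smooth logging policy model generates all episodes. We allow an unknown algorithm to choose a new parameter before each episode after seeing the earlier ones. The parameters need not converge, the model need not be smooth or identifiable, and no value function model is assumed. Under an average overlap condition, the studentized estimator is asymptotically normal at the root-$n$ rate, uniformly over logging algorithms. When the average of the logging policies converges, its variance is the semiparametric lower bound for a statistician who knows every parameter. The result holds whenever the mixtures of the model have entropy exponent below two, and it fails for some models with any larger exponent than two.

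## 1 Introduction

Deploying a policy in order to learn its value is often too costly. Off-policy evaluation estimates that value from logs produced by other policies, both in contextual bandits (CB) (Dudík et al., 2011) and in reinforcement learning (RL) (Jiang and Li, 2016).

When the action probabilities were not recorded, they have to be estimated. Lee and Paik (2024) fit a logging policy model by maximum likelihood and tune a doubly-robust (DR) estimator to account for this fit. Their main theorem states that the result, `DRUnknown`, is asymptotically normal if the model is correctly specified. Correct specification there means that a single parameter generated every episode. Logs collected by many people, or by a system that keeps learning, violate this hypothesis even when each individual policy belongs to the model.

In this paper, we remove the requirement of a single parameter. With $n$ episodes there are then $n$ unknown parameters, and none can be estimated consistently. They may also react to past rewards, which can destroy the normality of even a sample mean (Zhang et al., 2020).

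In classical statistics, Kiefer and Wolfowitz (1956) handle incidental parameters by estimating their mixing distribution. We apply this idea to consecutive blocks of episodes. A feedback rule then corrects the weighting errors of past blocks in later blocks. The value function is fitted so that the error in the estimated mixtures has a negligible effect.

Our contributions are the following.

- We prove asymptotic normality for unknown, adaptive and non-convergent logging policies. To our knowledge, earlier results need recorded probabilities, a convergence condition, or a correct reward model.
- We replace smoothness by an entropy condition with the optimal threshold. It covers all Lipschitz parametric models and discontinuous ones such as linear $\varepsilon$-greedy policies.
- We attain the semiparametric lower bound whenever the average logging policy converges. With a single logger, the variance is at most that of `DRUnknown` for every value function model.
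- We show that the estimator remains consistent when the logging policy model is wrong.

## 2 Problem Setup

### 2.1 Markov Decision Processes

We consider a Markov decision process (MDP) with a standard Borel state space, an action set $\mathcal A$ of size $K$, rewards in $[0,1]$, a discount factor $\gamma\in[0,1]$ and a fixed horizon $T$. CB is the case $T=1$. A trajectory is $Z=(x_t,a_t,r_t)_{t<T}$, and we write $y_t=(x_0,a_0,\dots,x_t,a_t)$. Our proofs also allow the law of $(r_t,x_{t+1})$ to depend on all of $y_t$.

The target policy $\pi$ has value $V^\pi=\mathbb E_\pi\sum_t\gamma^tr_t$ and value functions $Q^t$ and $V^t$, with $V^T=0$. Put
$$e_t=r_t+\gamma V^{t+1}-Q^t,\qquad v_t=\mathbb E[e_t^2\mid y_t].$$
Let $\mathbb E_0$ denote expectation under uniformly random actions, and set
$$\|f\|^2=\mathbb E_0f^2,\qquad \langle f,g\rangle_t=K^{t+1}\,\mathbb E_0[fg].$$

### 2.2 Off-Policy Evaluation Problem

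We are given a logging policy model $\{\mu(a|x;\phi):\phi\in\Phi\}$. Before episode $i$, a *logging algorithm* chooses $\phi_i\in\Phi$ as a function of $Z_1,\dots,Z_{i-1}$ and an independent random seed. The episode is then run with $\mu(\cdot|\cdot\,;\phi_i)$. We call the model *correctly specified* if the data arise in this way.

We observe $Z_1,\dots,Z_n$ in order, but neither the $\phi_i$ nor the algorithm. Let $\mathcal D_i$ be the $\sigma$-field generated by the seed and $Z_1,\dots,Z_i$.

Define
$$\pi_t(y_t)=\prod_{s\le t}\pi(a_s|x_s),\qquad m_t^\phi(y_t)=\prod_{s\le t}\mu(a_s|x_s;\phi).$$
Let $\mathcal M$ be the convex hull of the vectors $m^\phi=(m_t^\phi)_{t<T}$, and let $\mathcal M_t$ be the set of its $t$-th components. Under the mixture $m$, a function $f$ of $(y_t,r_t,x_{t+1})$ has mean $\langle m_t,f\rangle_t$. Operations on such vectors are componentwise, and $\|m\|=\max_t\|m_t\|$.

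A *block* $I$ is a set of consecutive episodes. We write
$$\bar m_I=\frac1{|I|}\sum_{i\in I}m^{\phi_i},\qquad P_If=\frac1{|I|}\sum_{i\in I}f(Z_i),$$
and $\bar P_I$ for expectation under the random mixture $\bar m_I$.

A class of functions has *entropy constant* $\Lambda\ge1$ if its covering numbers satisfy $\log N(\eta,\cdot,L^2(\nu))\le\Lambda\eta^{-\alpha}$ for all $\eta\in(0,1]$ and all probability measures $\nu$.

**Assumption 1 (Complexity).** For a known $\alpha\in(0,2)$, every $\mathcal M_t$ has a finite entropy constant.

**Assumption 2 (Average Overlap).** There is a known $c\in(0,1)$ such that, with probability tending to one, $\bar m_I\ge c$ everywhere for every block of length at least $n^{1/4}$.

**Assumption 3 (Nondegeneracy).** One of the following holds.

- (a) The MDP is fixed and $\mathrm{Var}\,V^0(x_0)+\sum_t\gamma^{2t}\mathbb E_\pi v_t>0$.
- (b) The MDP may change with $n$, $\gamma>0$ is fixed, and $v_{T-1}$ is bounded below by a positive constant.

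Assumption 2 holds if every action always has probability at least $c^{1/T}$. It also permits deterministic loggers that explore only collectively. Assumption 1 holds for the usual finite-dimensional models.

**Proposition 1 (Admissible Models).** *Suppose that the functions $(x,a)\mapsto\mu(a|x;\phi)$ have $L^2(\nu)$ covering numbers at most $(C/\eta)^v$ for every $\nu$. Then Assumption 1 holds with $\alpha=2v/(v+2)$.*

This covers VC-subgraph classes and models that are Lipschitz in a bounded parameter $\phi\in\mathbb R^p$. As usual, we assume that the suprema and approximate optimizers below are measurable. All optimizations are solved to accuracy $1/n$.

## 3 Previous Methods for Off-Policy Evaluation

Lee and Paik (2024) extend the variance minimization of Cao et al. (2009) to OPE. Their variance is the best available within a given value function model. It reaches the lower bound of Kallus and Uehara (2020) for history-dependent environments when that model is correct. For one smooth logger, the same bound can also be reached by cross-fitting a consistent value estimate. Su et al. (2023) study logging models of growing dimension, and Zhou et al. (2025) study history-dependent fits. All of these works assume identically distributed episodes.

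Agarwal et al. (2017) and Kallus et al. (2021) treat finitely many non-adaptive loggers in CB. They show the benefit of weighting by the average logging policy, and the latter paper derives the efficiency bound.

### 3.1 Standard Methods for Adaptively Collected Data

There are three main approaches to adaptive logs.

The first reweights DR scores to stabilize their variance (Hadad et al., 2021; Bibaut et al., 2021; Syrgkanis and Zhan, 2023). It can tolerate non-convergent loggers, but uses the true action probabilities of each episode.

The second builds predictable weights that decorrelate a linear regression (Deshpande et al., 2018). It needs no action probabilities, but the reward model must be correct.

The third, which is closest to our problem, estimates the logging policy in CB. Kato et al. (2021) assume that the policy converges, and Kato (2021) assumes that its average converges. Both impose rate conditions on the fitted models.

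### 3.2 Doubly-Robust Off-Policy Evaluation with Changing Logging Policy

Given functions $\widehat Q_t(y_t)$, let $\widehat V_t$ be their average over $a_t\sim\pi$, with $\widehat V_T=0$. For weight functions $w=(w_t(y_t))_{t<T}$, the DR score is
$$U(w)=\widehat V_0+\sum_t\gamma^t\pi_tw_t\,(r_t+\gamma\widehat V_{t+1}-\widehat Q_t).$$
Let $b_t=\mathbb E[r_t+\gamma\widehat V_{t+1}\mid y_t]-\widehat Q_t$, with the fitted functions held fixed. Telescoping gives $V^\pi=\mathbb E\widehat V_0+\sum_t\gamma^t\langle\pi_t,b_t\rangle_t$. Therefore
$$\mathbb E_mU(w)-V^\pi=\sum_t\gamma^t\langle\pi_t(w_tm_t-1),b_t\rangle_t.\tag{1}$$
When $\widehat Q=Q$, the variance of the score under $m$ is
$$\sigma^2(w,m)=\mathrm{Var}\,V^0(x_0)+\sum_t\gamma^{2t}\langle\pi_t^2w_t^2m_t,v_t\rangle_t .$$
We abbreviate $\sigma^2(m)=\sigma^2(1/m,m)$.

The usual choice $w=1/m^{\phi_i}$ is unavailable to us. The pooled choice $w=1/\bar m_{[n]}$, where $[n]=\{1,\dots,n\}$, depends on future episodes and so breaks the martingale structure.

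## 4 Proposed Method: `DRDrift`

Increasing $\alpha$ if necessary, write $2/(2+\alpha)=1/2+4\zeta$, where $1/(2\zeta)$ is an integer of size at least 12. Set
$$\kappa=1/\log n,\qquad \epsilon=n^{-1/4-3\zeta/2},\qquad D=2+1/(2\zeta).$$
The first $\lceil\kappa n\rceil$ episodes form a pilot sample. We cut it into $2+T(2D+2)$ blocks of equal length and discard the remainder. The first and last blocks initialize the weights. The others are used, in chronological order, to construct $\widehat Q$.

### 4.1 Estimation of the Logging Policy

Let $\mathcal M^c=\{m\in\mathcal M:m\ge c\}$. For a block $I$, let $\hat m_I$ maximize $P_I\log m_{T-1}$ over $\mathcal M^c$.

**Proposition 2 (Estimation of the Average Logger).** *Under Assumption 1 and correct specification, for every logging algorithm,*
$$\mathbb E\big[\|\hat m_I-\bar m_I\|\,1\{\bar m_I\ge c\}\big]\le C|I|^{-1/4-2\zeta}.$$

### 4.2 Construction of the Weights

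Let $I_*$ be the first pilot block and put $w_*=1/\hat m_{I_*}$. Let $\hat\sigma^2$ be the empirical variance of $U(w_*)$ on the last pilot block. The estimate $\widehat Q$ will be bounded by a known constant, so there is a known $\bar U$ with $|U(w)|\le\bar U$ whenever $0\le w\le2/c$. Put
$$A=\frac{8\bar U^2}{c\,\hat\sigma^2}.$$
If $2A\kappa>1$, we return the mean of $U(w_*)$ on the last pilot block, with standard error 1. Otherwise we proceed as follows.

Let $u_1=n-\lceil\kappa n\rceil$. Cut the remaining episodes into blocks $I_1,I_2,\dots$ of lengths $n_k=\lceil\kappa u_k\rceil$, where $u_{k+1}=u_k-n_k$. Put $\kappa_k=n_k/u_k$, and let $J$ be the first index with $u_J\le n^{1/3}$. Only the blocks with $k<J$ are used.

Start from $w_1=w_*$ and a variance budget $B_1=1$. Here and below, $w_k$ denotes the whole weight vector of block $k$. For $i\in I_k$, let $U_i$ be the score $U(w_k)$ at $Z_i$, and let $s_k^2$ be the empirical variance of these scores. Update
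$$B_{k+1}=B_k\Big(1-\kappa_k\frac{s_k^2}{\hat\sigma^2}\Big),\qquad \theta_k=\sqrt{\frac{u_kB_k}{u_{k+1}B_{k+1}}},\qquad\chi_k=A\kappa_k,$$
$$w_{k+1}=w_*+\theta_k\big\{w_k-w_*+\chi_k(1-w_k\hat m_{I_k})\big\}.\tag{2}$$
With $\lambda_k=\sqrt{B_k/u_k}$ and $S=\sum_{k<J}n_k\lambda_k$, the estimator `DRDrift` and its standard error are
$$\widehat V=\frac1S\sum_{k<J}\lambda_k\sum_{i\in I_k}U_i,\qquad \hat s=\frac{\hat\sigma}{S}.$$

Both updates telescope:
$$\sum_{k<J}n_k\lambda_k^2s_k^2=\hat\sigma^2(1-B_J),\tag{3}$$
$$\sum_{k<J}n_k\lambda_k(1-w_k\hat m_{I_k})=\frac{\sqrt{u_JB_J}}{A}\,(w_J-w_*).\tag{4}$$

#### 4.2.1 Intuitive Understanding of `DRDrift` for CB: correcting past errors

By (1), episode $i$ is biased wherever $w(x,a)\mu(a|x;\phi_i)\ne1$. This cannot be prevented, but only the sum of the biases matters. Rule (2) raises the future weight of each pair $(x,a)$ that has so far received too little, and lowers it in the opposite case. Identity (4) shows that the estimated errors cancel at every pair, up to a small remainder.

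The budget $B_k$ plays the same role for the variance. It is a version of the stick-breaking weights of Hadad et al. (2021), driven by observed variances in place of known probabilities.

### 4.3 Estimation of the Value Function

Identity (4) involves $\hat m$, whereas (1) involves the true mixture. We therefore make $b_t$ nearly orthogonal to their weighted difference.

Let $\mathcal W_t$ consist of the $t$-th components of all vectors obtainable in at most $J$ steps of (2) from arbitrary inputs satisfying
$$1/w_*\in\mathcal M^c,\qquad \hat m_{I_k}\in\mathcal M^c,\qquad 0\le\chi_k\le1,\qquad1\le\theta_k\le1+c\chi_k/4.\tag{5}$$
Define the deterministic class
$$\mathcal G_t=\{\beta\pi_t(wm-w'm'):\ |\beta|\le1,\ \ w,w'\in\mathcal W_t,\ \ m,m'\in\mathcal M_t\cup\{1\}\},$$
and its empirical localization $\mathcal F_t=\{f\in\mathcal G_t:P_{I_*}f^2\le\epsilon^2\}$.

Let $H_M(u)=\max_{|v|\le M}(uv-v^2/2)$ be the Huber function. Its derivative $[u]_M$ is $u$ clipped to $[-M,M]$. For each $t$, fix a sequence of $[0,T]$-valued functions of $y_t$ that is $L^2$-dense among all such functions under every probability measure. Rational simple functions on a countable generating algebra form such a sequence.

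For $t=T-1,\dots,0$, put $Y=r_t+\gamma\widehat V_{t+1}$ and carry out the steps below. Each step takes the next unused pilot block or blocks, and $\hat m$ refers to the $t$-th component.

1. Let $\widetilde Q$ minimize $P_I(Y-q)^2$ over the first $n$ functions $q$ of the sequence.
2. Define the linear functional $L_0(f)=P_I[f\,(Y-\widetilde Q)/\hat m_I]$. Choose a constant $M_1$ with $|Y-\widetilde Q|\le c^2M_1$, and put $M_{j+1}=2M_j/c^2$ and $R_j=n^{1/2+(2-j)\zeta}$.
3. For $j=1,\dots,D$, take two new blocks $I$ and $I'$, in that order, and set
$$\hat p_j=\operatorname*{argmin}_{p\in R_j\mathrm{conv}\,\mathcal F_t}\{P_IH_{M_j}(p)-L_{j-1}(p)\},\qquad d_j=\hat m_I\,[\hat p_j]_{M_j},$$
$$L_j(f)=L_{j-1}(f)-P_{I'}[f\,d_j/\hat m_{I'}].$$
4. Return $\widehat Q_t=\widetilde Q+\sum_jd_j$.

The functional $L_j$ records the correlation still to be removed. One regression cannot remove all of it, because it overfits its own block. Each later round measures only the latest increment on fresh data, and this shrinks the leftover by a power of $n$.

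Making the residual orthogonal to errors in the logging policy is the purpose of the score term of Lee and Paik (2024). The same principle underlies debiased weighting (Wang and Shah, 2020) and multiaccuracy (Kim et al., 2022). Measuring increments on fresh data follows recursive gradient methods (Nguyen et al., 2017).

**Proposition 3 (Value Function Estimate).** *Let Assumptions 1 and 2 hold.*

*(a) For a fixed MDP, $\|\widehat Q_t-Q^t\|\xrightarrow{p}0$, whether or not the logging policy model is correct.*

*(b) If the model is correct, then for any sequence of MDPs and logging algorithms,*
$$\sup_{f\in\mathcal G_t}\frac{|\langle f,b_t\rangle_t|}{1+\|f\|/\epsilon}=O_p(n^{-1/2-\zeta}).$$

### 4.4 Martingale Representation

The weights of each block are determined before it starts. Hence
$$W_n=\sum_{k<J}\lambda_k\sum_{i\in I_k}\{U_i-\mathbb E[U_i\mid\mathcal D_{i-1}]\}$$
is a sum of martingale differences. The next two propositions assume correct specification and Assumptions 1–3.

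**Proposition 4 (Variance of $W_n$).** *There is a constant $C$ such that, with probability tending to one, $1/C\le\hat\sigma\le C$, $2A\kappa\le1$ and $\sqrt n/C\le S\le2\sqrt n$. Moreover,*
$$\hat\sigma^{-2}\sum_{k<J}\lambda_k^2\sum_{i\in I_k}\mathrm{Var}(U_i\mid\mathcal D_{i-1})\xrightarrow{p}1.$$

**Proposition 5 (Asymptotic Equivalence of $\widehat V$).** $S(\widehat V-V^\pi)=W_n+o_p(1)$.

## 5 Theoretical Properties

Propositions 4 and 5 lead to our main result.

**Theorem 6 (Asymptotic Distribution).** *Let the logging policy model be correctly specified, and let Assumptions 1–3 hold.*

*(i) For every logging algorithm, which may depend on $n$,*
$$\frac{\widehat V-V^\pi}{\hat s}\xrightarrow{d}\mathcal N(0,1),$$
*and $1/C\le\sqrt n\,\hat s\le C$ with probability tending to one.*

*(ii) Suppose that the MDP and the algorithm are fixed, and that $\|\bar m_{[n]}-m\|\xrightarrow{p}0$ for a possibly random $m$. Then $n\hat s^2\xrightarrow{p}\sigma^2(m)$. In particular, if $m$ is not random,*
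$$\sqrt n(\widehat V-V^\pi)\xrightarrow{d}\mathcal N(0,\sigma^2(m)).$$

Thus the usual Wald interval built from $\widehat V$ and $\hat s$ has asymptotically exact coverage. Since (i) holds along arbitrary sequences, the coverage is uniform over logging algorithms that obey the overlap bound. Under Assumption 3(b), it is also uniform over MDPs.

The threshold two in Assumption 1 cannot be raised. Robins et al. (2009) consider $T=1$, binary rewards and one logger on $[0,1]^d$, with Hölder smoothness $s$ for the logger and $s'$ for the mean reward. When $s+s'<d/2$, they show that the minimax error is at least of order $n^{-2(s+s')/(2s+2s'+d)}$. A Hölder ball is convex and has entropy exponent $d/s$. Taking $s'$ small therefore rules out uniform root-$n$ estimation whenever $d/s>2$.

The variance in (ii) cannot be reduced by revealing the parameters. The next bound is a multi-step version of the one in Kallus et al. (2021). Like the bound used by Lee and Paik (2024), it refers to environments that may depend on the history.

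**Proposition 7 (Efficiency).** *In Theorem 6(ii), let the $\phi_i$ be deterministic and known. There is a smooth one-parameter family of environments, with values $V_h^\pi$ and equal to the given MDP at $h=0$, such that all estimators $\widetilde V_n$ satisfy*
$$\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{|h|\le H/\sqrt n}n\,\mathbb E_h(\widetilde V_n-V_h^\pi)^2\ge\sigma^2(m).$$

The second half of double robustness holds without any value function model.

**Proposition 8 (Robustness).** *Let the MDP be fixed and let Assumption 1 hold. If the true logging policies satisfy Assumption 2, then $\widehat V\xrightarrow{p}V^\pi$ even when they lie outside the model.*

**Corollary 9 (Comparison to Existing Algorithms).** *Consider the setting of Theorem 6(ii).*

*(a) If all $\phi_i$ equal a fixed $\phi$, the asymptotic variance of `DRDrift` is at most that of `DRUnknown`, for every value function model.*

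*(b) If the $\phi_i$ are deterministic and every $m^{\phi_i}$ is positive, it is at most $\liminf_n n^{-1}\sum_i\sigma^2(m^{\phi_i})$. This is the limiting scaled variance of the DR estimator that uses the true $Q$ and the true policy of each episode.*

## 6 Examples

### 6.1 Contextual Bandits

Fitting a single parameter can lead to inconsistency. Let $x$ be uniform on $\{1,2\}$, let $\mathcal A=\{0,1\}$, and let $\mu(1|x;\phi)=\phi^x$ with $\phi_i$ alternating between $1/4$ and $3/4$. The target always plays action 1, whose reward is $1\{x=2\}$.

The average probabilities of action 1 in the two contexts are $1/2$ and $5/16$. The maximum likelihood estimate therefore converges to some $\phi^*\in(1/2,\sqrt5/4)$. A DR estimator with this fit and a constant value $\beta\in[0,1]$ has limiting bias
$$\frac\beta2\Big(1-\frac1{2\phi^*}\Big)+\frac{1-\beta}2\Big(\frac5{16\phi^{*2}}-1\Big)>0.$$
By Theorem 6, `DRDrift` is asymptotically normal and efficient in this example.

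### 6.2 Reinforcement Learning

The gain in Corollary 9(b) can be exponential in the horizon. Let $K=2$ and $\gamma=1$, let the state be the time step, and let the only reward be a final fair coin flip. The loggers cycle through all $2^T$ action sequences, and deviate from the chosen sequence with probability $\varepsilon$ at each step. The target is uniform.

The average logger converges to the target, so `DRDrift` has asymptotic variance $1/4$. The DR score with the true probabilities has variance $\frac14\{4\varepsilon(1-\varepsilon)\}^{-T}$ in every episode.

### 6.3 Conclusion

Normal inference with an estimated logging policy does not require that policy to stay fixed. Under average overlap, each episode may follow any member of the model, chosen by an unknown learning algorithm. The same estimator is efficient whenever the average policy converges.

## 7 Broader Impact

Our results are theoretical. They assume that a logger chooses its parameter without private information about the coming episode. They do not protect against unmeasured confounding.

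## A Missing Proofs

Constants $C$ never depend on $n$ or on the logging algorithm. For large $n$, all blocks have length at least $n^{1/4}$, we have $\kappa\le\kappa_k\le2\kappa$, and $J\le C\log^2n$. Pathwise arguments take place on the event of Assumption 2.

### A.1 Proof of Proposition 1

We have $|m_t^\phi-m_t^{\phi'}|\le\sum_{s\le t}|\mu(a_s|x_s;\phi)-\mu(a_s|x_s;\phi')|$. Given $\nu$, cover the model under the average of the marginal laws of the pairs $(x_s,a_s)$. This shows that $\{m^\phi_t\}$ has covering numbers at most $C\eta^{-v}$. The convex hull of a uniformly bounded class with this property has log covering numbers at most $C\eta^{-2v/(v+2)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). ∎

### A.2 Two Auxiliary Lemmas

A *trajectory tree* (Kearns et al., 1999) is built by drawing $x_0$, then a reward and a next state for every action, and so on to depth $T$. It contains a trajectory $Z(\mathbf a)$ for each $\mathbf a\in\mathcal A^T$, and $\mathbb E_0f=K^{-T}\sum_{\mathbf a}\mathbb Ef(Z(\mathbf a))$. For independent trees and independent standard normal variables $g_{i,\mathbf a}$, define
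$$\mathsf G_N(\mathcal F)=\frac1N\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le N}\sum_{\mathbf a}g_{i,\mathbf a}f(Z_i(\mathbf a))\Big|.$$
Passing to the convex hull leaves $\mathsf G_N$ unchanged. Composing with an $M$-Lipschitz function that vanishes at zero multiplies it by at most $2M$ (Ledoux and Talagrand, 1991, Corollary 3.17).

**Lemma 10.** *Let $I$ be a block of length $N$, and let $\mathcal F$ be a uniformly bounded class determined by earlier episodes. The following hold conditionally on those episodes.*

*(a) $\mathbb E\sup_{f\in\mathcal F}|(P_I-\bar P_I)f|\le C\,\mathsf G_N(\mathcal F)$.*

*(b) Suppose that $\mathcal F$ is bounded by a constant and has entropy constant $\Lambda$. Put $\delta=(\Lambda/N)^{1/(2+\alpha)}$. Then, for $\varrho\ge\delta$,*
$$\mathsf G_N(\{f\in\mathcal F:\|f\|\le\varrho\})\le C\varrho\delta,\qquad \mathbb E\sup_{f\in\mathcal F}\frac{|(P_I-\bar P_I)f|}{\|f\|+\delta}\le C\delta.$$

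*Proof.* Part (a) combines sequential symmetrization (Rakhlin et al., 2011) with a coupling in the spirit of Haghtalab et al. (2021). For each $i\in I$, run the current logger on two independent trees to obtain $Z_i^+$ and $Z_i^-$. An independent random sign $\xi_i$ decides which of the two is observed.

Given the seed and all observed trajectories, the unobserved one has the law generated by the $i$-th logger. By Jensen's inequality, the left side of (a) is at most
$$\frac1N\,\mathbb E\sup_f\Big|\sum_{i\in I}\xi_i\{f(Z_i^+)-f(Z_i^-)\}\Big|.$$

Now condition on the trees and on all randomness other than the signs. Then $Z_i^+$ is a function of the earlier signs, and it is one of the trajectories of its tree. By Azuma's inequality, the process $\sum_i\xi_if(Z_i^+)$ has sub-Gaussian increments for the Euclidean distance between the vectors $(f(Z_i^+(\mathbf a)))_{i,\mathbf a}$.

Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) bounds the expected supremum of such a process by a constant times that of the corresponding canonical Gaussian process. The same applies to $Z_i^-$, which proves (a).

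For (b), let $\mathsf G$ be the complexity of the localized class, and let $\hat\varrho$ be its empirical $L^2$ radius on the trees. Symmetrization and contraction give $\mathbb E\hat\varrho^2\le\varrho^2+C\mathsf G$. Dudley's entropy bound then gives
$$\mathsf G\le C\delta^{1+\alpha/2}\,\mathbb E\hat\varrho^{1-\alpha/2}\le C\delta^{1+\alpha/2}(\varrho^2+\mathsf G)^{(2-\alpha)/4}.$$
Hence $\mathsf G\le C\max(\delta^{1+\alpha/2}\varrho^{1-\alpha/2},\delta^2)\le C\varrho\delta$.

The class $[0,1]\cdot\mathcal F$ has entropy constant $C\Lambda$. It contains the functions $\delta f/(\|f\|+\delta)$, whose norms are at most $\delta$. Applying (a) and the first bound with $\varrho=\delta$ proves the second bound. ∎

**Lemma 11.** *If $2A\kappa\le1$, the inputs used by the estimator satisfy (5), and $0<B_k\le1$. Every element of $\mathcal W_t$ takes values in $[1/2,2/c]$. The class $\mathcal G_t$ is uniformly bounded and has entropy constant $C\log^6n$.*

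*Proof.* Put $q_k=s_k^2/\hat\sigma^2$ and $\Gamma=\bar U^2/\hat\sigma^2\ge\max(1,q_k)$. Then $\chi_k\le1$ and $\kappa_k\Gamma=c\chi_k/8$. It follows that $0<B_k\le1$ and
$$1\le\theta_k=\{(1-\kappa_k)(1-\kappa_kq_k)\}^{-1/2}\le1+c\chi_k/4.$$

Consider one step of (2) from $w\in[1/2,2/c]$ with inputs satisfying (5). The quantity $z=(1-\chi\hat m)w+\chi$ lies in $[1/2+\chi/2,\ 2/c-\chi]$. The new weight differs from $z$ by $(\theta-1)|z-w_*|\le\chi/2$. It therefore stays in $[1/2,2/c]$.

The derivative of the step in $w$ is $\theta(1-\chi\hat m)\in[0,1]$, and its derivatives in the inputs are bounded. To cover $\mathcal W_t$ at radius $\eta$, it thus suffices to cover each of the $O(J)$ inputs at radius $\eta/(CJ)$. This gives entropy constant $CJ^3$. Sums and products of boundedly many bounded classes preserve this order. ∎

### A.3 Proof of Proposition 2

Put $\delta=|I|^{-1/4-2\zeta}$. Apply Lemma 10(b) to the functions $\log(m_{T-1}/m'_{T-1})$ with $m,m'\in\mathcal M^c$. We obtain a random variable $X$ with $\mathbb EX\le C\delta$ such that, whenever $\bar m_I\ge c$,
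$$\bar P_I\log\frac{\bar m_{I,T-1}}{\hat m_{I,T-1}}\le(P_I-\bar P_I)\log\frac{\hat m_{I,T-1}}{\bar m_{I,T-1}}+\frac1n\le X(\|\hat m_I-\bar m_I\|+\delta)+\frac1n.$$

The left side is a Kullback–Leibler divergence, so it dominates the squared Hellinger distance. The densities are bounded, and $m_t=K^{T-1-t}\mathbb E_0[m_{T-1}\mid y_t]$. Hence the left side is at least $\|\hat m_I-\bar m_I\|^2/C$. Since $1/n\le\delta^2$, we conclude that $\|\hat m_I-\bar m_I\|\le C(X+\delta)$. ∎

### A.4 Proof of Proposition 3

Fix $t$ and drop it from the notation. Write $\bar Y=\mathbb E[Y\mid y_t]$. Pilot blocks have length of order $n/\log n$. For classes with entropy constant $C\log^6n$, the radius $\delta$ in Lemma 10 is therefore $o(\epsilon)$. Steps 1 and 2 do not use correct specification.

**Step 1: localization.** Apply Lemma 10(b) to $\{f^2:f\in\mathcal G\}$. Uniformly over $\mathcal G$,
$$|(P_{I_*}-\bar P_{I_*})f^2|\le o_p(\epsilon)(\|f\|+\epsilon).$$
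Also $c\|f\|^2\le\bar P_{I_*}f^2\le C\|f\|^2$. With probability tending to one, we thus have
$$\{f\in\mathcal G:\|f\|\le\epsilon/C\}\subset\mathcal F\subset\{f\in\mathcal G:\|f\|\le C\epsilon\}.\tag{6}$$

On this event $\mathsf G_N(\mathcal F)\le C\epsilon^2$, where $N$ is the length of a pilot block. By Lemma 10(a) and contraction, on the block $I$ of round $j$,
$$\Delta_j:=2\sup_{p\in R_j\mathrm{conv}\,\mathcal F}|(P_I-\bar P_I)H_{M_j}(p)|+\frac1n=O_p(R_j\epsilon^2)=O_p(n^{-2\zeta}).\tag{7}$$

Next let $g$ be bounded by a constant and determined before a later pilot block $I$. The class $\{fg/m:f\in\mathcal F,\ m\in\mathcal M^c\}$ has entropy constant $C\log^6n$ and norms at most $C\epsilon$. Lemma 10 gives
$$\sup_{f\in\mathcal F}\big|P_I[fg/\hat m_I]-\langle f,\,g\,\bar m_I/\hat m_I\rangle\big|=O_p(\epsilon^2).\tag{8}$$

**Step 2: one round.** We construct functions $h_j$ and numbers $\ell_j$ such that
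$$\sup_{f\in\mathcal F}|L_j(f)-\langle f,h_j\rangle|\le\ell_j,\qquad|h_j|\le cM_{j+1}.\tag{9}$$
By (8), we can start with $h_0=(\bar Y-\widetilde Q)\,\bar m_I/\hat m_I$ and $\ell_0=O_p(\epsilon^2)$, where $I$ is the block defining $L_0$.

Assume (9) for $j-1$. Let $I$ and $I'$ be the blocks of round $j$, and write $M=M_j$, $R=R_j$ and $L=L_{j-1}$. Consider the closure of
$$\{(p,L(p)):p\in R\,\mathrm{conv}\,\mathcal F\}$$
in $L^2\times\mathbb R$. It is bounded and convex. The continuous convex function $\Psi(p,l)=\langle\bar m_I,H_M(p)\rangle-l$ therefore attains its minimum on it, say at $(p^*,l^*)$.

Put $d^*=[p^*]_M$ and $v=h_{j-1}/\bar m_I$, so that $|v|\le M$. The variational definition of $H_M$ gives $p^*(v-d^*)\le(v^2-d^{*2})/2$. Combining this with first-order optimality and (9), we obtain for all $p\in R\,\mathrm{conv}\,\mathcal F$
$$L(p)-\langle p,\bar m_Id^*\rangle\le l^*-\langle p^*,\bar m_Id^*\rangle\le R\ell_{j-1}+\tfrac12\langle\bar m_I,v^2-d^{*2}\rangle.$$
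The class $\mathcal F$ is symmetric. Taking $p=\pm Rf$, and then $p=0$, yields
$$\sup_{f\in\mathcal F}|L(f)-\langle f,\bar m_Id^*\rangle|\le\ell_{j-1}+\frac{C\|h_{j-1}\|^2}{R},\qquad\|d^*\|^2\le C(\|h_{j-1}\|^2+R\ell_{j-1}).\tag{10}$$

Since $H_M$ is convex with a 1-Lipschitz derivative,
$$H_M(u)-H_M(u')-[u']_M(u-u')\ge\tfrac12([u]_M-[u']_M)^2.$$
Together with first-order optimality and the definition of $\hat p_j$, this gives
$$\tfrac12\big\langle\bar m_I,([\hat p_j]_M-d^*)^2\big\rangle\le\Psi(\hat p_j,L(\hat p_j))-\Psi(p^*,l^*)\le\Delta_j.\tag{11}$$

Now set $h_j=\bar m_Id^*-d_j\,\bar m_{I'}/\hat m_{I'}$. Then $|h_j|\le2M/c=cM_{j+1}$. By (10), and by (8) on the block $I'$, (9) holds with
$$\ell_j=\ell_{j-1}+C\|h_{j-1}\|^2/R_j+O_p(\epsilon^2).\tag{12}$$

**Step 3: proof of (b).** By (7), (11) and Proposition 2, for $j\ge1$,
$$\|h_j\|^2\le C\big(\Delta_j+\|\hat m_I-\bar m_I\|^2+\|\hat m_{I'}-\bar m_{I'}\|^2\big)=O_p(R_j\epsilon^2).$$
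The first increment in (12) is $O_p(1/R_1)=O_p(n^{-1/2-\zeta})$. Each later increment is $O_p(n^\zeta\epsilon^2)=O_p(n^{-1/2-2\zeta})$. The number of rounds is constant, so $\ell_D=O_p(n^{-1/2-\zeta})$.

Because $R_D=1$, we have $\|h_D\|=O_p(\epsilon)$. Then (6) and (9) give $\sup_{\mathcal F}|L_D(f)|=O_p(n^{-1/2-\zeta})$.

On the other hand, (8), Proposition 2 and the Cauchy–Schwarz inequality show that, uniformly over $\mathcal F$,
$$L_D(f)=\Big\langle f,\ \bar Y-\widetilde Q-\sum_jd_j\Big\rangle+O_p(\epsilon^2)=\langle f,b\rangle+O_p(\epsilon^2).$$
Finally, by (6), $f/(1+C\|f\|/\epsilon)\in\mathcal F$ for every $f\in\mathcal G$. This proves (b).

**Step 4: proof of (a).** We use backward induction on $t$, so we may assume $\|\bar Y-Q^t\|=o_p(1)$. By Azuma's inequality, the $n$ empirical losses compared in the definition of $\widetilde Q$ are uniformly within $o_p(1)$ of their $\bar P_I$ means. Overlap and density of the sequence then give $\|\widetilde Q-\bar Y\|=o_p(1)$. Hence $\|h_0\|=o_p(1)$.

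The $h_j$ are bounded, so (12) implies
$$R_j\ell_{j-1}\le O_p(R_j\epsilon^2)+C\sum_{l<j}R_j/R_l=o_p(1).$$
By (7), (10) and (11), we obtain $\|d_j\|+\|h_j\|\le C\|h_{j-1}\|+o_p(1)$. Thus every $d_j$ tends to zero, and $\|\widehat Q_t-Q^t\|=o_p(1)$. ∎

### A.5 Proof of Proposition 4

The class $\mathcal G_t$ is bounded and $\zeta\le1/24$. Proposition 3(b) therefore implies
$$\sup_{f\in\mathcal G_t}|\langle f,b_t\rangle_t|=O_p(n^{-1/5}).\tag{13}$$
Since $1=w_*\hat m_{I_*}$, equation (1) shows that the conditional means of all the scores are uniformly within $o_p(1)$ of $V^\pi$.

Let $\bar\sigma_k^2$ be the average of $\mathrm{Var}(U_i\mid\mathcal D_{i-1})$ over $I_k$. Apply Azuma's inequality to the scores and their squares, with a union bound over blocks. This gives
$$\max_{k<J}|s_k^2-\bar\sigma_k^2|=o_p(1).$$
Under Assumption 3(a), Proposition 3(a) further gives
$$\max_{k<J}|s_k^2-\sigma^2(w_k,\bar m_{I_k})|=o_p(1).\tag{14}$$
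In that case $\sigma^2(w,m)\ge1/C$ whenever $w\ge1/2$ and $m\ge c$. Under Assumption 3(b), conditioning on everything before the last reward gives $\bar\sigma_k^2\ge1/C$ directly.

The same reasoning applies first to the last pilot block. It shows that, with probability tending to one, $\hat\sigma^2\ge1/C$, so that $A\le C$ and $2A\kappa\le1$. For the later blocks it then gives $1/C\le q_k\le\Gamma\le C$, with $q_k$ and $\Gamma$ as in the proof of Lemma 11.

Since $\prod_{k<J}(1-\kappa_k)=u_J/u_1\le2n^{-2/3}$, we have $\sum_k\kappa_k\to\infty$. Hence $B_J\le\exp(-\sum_k\kappa_kq_k)\xrightarrow{p}0$. By (3),
$$\sum_{k<J}n_k\lambda_k^2\bar\sigma_k^2=\hat\sigma^2(1+o_p(1)).$$

For the upper bound on $S$, note that
$$n_k\lambda_k\le n_k/\sqrt{u_k}\le\min\{\sqrt{n_k},\ 2(\sqrt{u_k}-\sqrt{u_{k+1}})\}.\tag{15}$$
For the lower bound, $1-\kappa_kq_k\ge(1-\kappa_k)^{2\Gamma}$, so $B_k\ge(u_k/u_1)^{2\Gamma}$. The blocks with $u_k\ge u_1/2$ contain at least $u_1/2$ episodes, and on them $\lambda_k\ge2^{-\Gamma}/\sqrt n$. ∎

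### A.6 Proof of Proposition 5

By (1), the difference $S(\widehat V-V^\pi)-W_n$ equals
$$\sum_t\gamma^t\sum_{k<J}n_k\lambda_k\big\langle\pi_t(w_k\bar m_{I_k}-1)_t,\ b_t\big\rangle_t.$$
By (4),
$$\sum_{k<J}n_k\lambda_k(w_k\bar m_{I_k}-1)=\sum_{k<J}n_k\lambda_kw_k(\bar m_{I_k}-\hat m_{I_k})-\frac{\sqrt{u_JB_J}}{A}(w_J-w_*).$$

By (13), the last term contributes $O_p(n^{1/6-1/5})$. By Proposition 3(b) and (15), the other terms contribute at most
$$O_p(n^{-1/2-\zeta})\Big(2\sqrt n+\epsilon^{-1}\sum_{k<J}\sqrt{n_k}\,\|\bar m_{I_k}-\hat m_{I_k}\|\Big).$$
Proposition 2 bounds the sum by $O_p(Jn^{1/4-2\zeta})=o_p(\sqrt n\,\epsilon)$. This contribution is therefore $O_p(n^{-\zeta})$. ∎

### A.7 Proof of Theorem 6

(i) The quantity $\hat\sigma$ is determined by the pilot sample. By Proposition 4, the predictable variation of $W_n/\hat\sigma$ tends to one. On the event $2A\kappa\le1$, its increments are bounded by $Cn^{-1/6}\sqrt{\log n}$. The martingale central limit theorem (Hall and Heyde, 1980, Section 3.2) gives $W_n/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$. Propositions 4 and 5 complete the proof.

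(ii) By Proposition 4, we may work on an event where $A\le C$. Each pilot block is a fixed fraction of an initial segment whose length diverges, so its average logger converges to $m$. Hence $\|w_*-1/m\|=o_p(1)$. The analogue of (14) for the last pilot block gives $\hat\sigma^2\xrightarrow{p}\sigma^2(m)$. It remains to prove $S/\sqrt n\xrightarrow{p}1$.

Convergence at a finite grid of indices, together with boundedness of the summands, gives
$$\max_{i\le n}\Big\|\sum_{l\le i}(m^{\phi_l}-m)\Big\|=o_p(n).$$
Fix $\tau\in(0,1)$. In the rest of the proof, maxima are over $k$ with $u_k\ge\tau n$. For these $k$ we have $\sum_{j<k}\kappa_j\le\log(1/\tau)$. Since $\kappa_j=n_j/u_j$, and $1/u_j$ is monotone and at most $1/(\tau n)$, summation by parts gives
$$\max_k\Big\|\sum_{j<k}\kappa_j(\bar m_{I_j}-m)\Big\|=o_p(1).\tag{16}$$
Put $E_k=\sum_{j<k}\kappa_j(1-w_*\hat m_{I_j})$. By (16) and Proposition 2, $\max_k\|E_k\|=o_p(1)$.

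Let $z_k=w_k-w_*$. Equation (2) becomes
$$z_{k+1}=\theta_k(1-\chi_k\hat m_{I_k})z_k+\theta_k\chi_k(1-w_*\hat m_{I_k}).$$
Summing the increments and using (5), we get
$$\|z_k\|\le A\|E_k\|+C\sum_{j<k}\chi_j\|z_j\|+C\sum_{j<k}\chi_j^2.$$
The discrete Gronwall inequality gives $\max_k\|z_k\|=o_p(1)$.

By (14), we now have $s_j^2=\sigma^2(1/m,\bar m_{I_j})+o_p(1)$ uniformly on these blocks. The function $\sigma^2(1/m,\cdot)$ is affine and Lipschitz. Thus (16) yields $\max_k|\sum_{j<k}\kappa_j(q_j-1)|=o_p(1)$. Since also $\sum_{j<k}\kappa_j^2\to0$, we have uniformly
$$u_1\lambda_k^2=\prod_{j<k}\frac{1-\kappa_jq_j}{1-\kappa_j}=1+o_p(1).$$
These blocks contribute $1-\tau+o_p(1)$ to $S/\sqrt n$. By (15), the remaining blocks contribute at most $2\sqrt\tau$. Letting $\tau\downarrow0$ finishes the proof. ∎

### A.8 Proof of Proposition 7

Multiply the initial law by $1+h(V^0-V^\pi)$. Multiply the law of $(r_t,x_{t+1})$ given $y_t$ by $1+h\gamma^t\pi_te_t/m_t$. These perturbations are bounded and conditionally centered, so they define an environment for small $|h|$. Under any logger, the score at zero is
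$$\psi=V^0(x_0)-V^\pi+\sum_t\gamma^t\pi_te_t/m_t.$$
Uniformly over $|h|\le H/\sqrt n$, the Fisher information of the sample is
$$n\{\sigma^2(1/m,\bar m_{[n]})+O(|h|)\}=n\{\sigma^2(m)+o(1)\}.$$

The return equals $V^0(x_0)+\sum_t\gamma^t(Q^t-V^t+e_t)$. After centering, its terms are orthogonal martingale differences under $\pi$. Its covariance with $\psi$ under $\pi$ is therefore $\sigma^2(m)$, so $dV^\pi_h/dh=\sigma^2(m)+O(|h|)$.

Take a smooth prior on $[-H/\sqrt n,H/\sqrt n]$ that vanishes at the endpoints and has Fisher information $Cn/H^2$. By the van Trees inequality (Gill and Levit, 1995), $n$ times the Bayes risk is at least
$$\frac{\sigma^4(m)+o(1)}{\sigma^2(m)+C/H^2+o(1)}.$$
Letting $n\to\infty$ and then $H\to\infty$ proves the claim. ∎

### A.9 Proof of Proposition 8

Proposition 3(a) gives $\|b_t\|=o_p(1)$, and the weights are bounded by Lemma 11. Equation (1) holds for every logger. Hence the conditional means of all the scores are uniformly within $o_p(1)$ of $V^\pi$. By Azuma's inequality, so are their block averages. In both branches of its definition, $\widehat V$ is a convex combination of such averages. ∎

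### A.10 Proof of Corollary 9

For (a), take $\psi$ as in Section A.8 with $m=m^\phi$. The influence function of `DRUnknown` is $\psi+\sum_tC_t$, where $C_t$ is the difference between the optimal control variate and the fitted one. Each $C_t$ is a function of $y_t$ with mean zero over $a_t\sim\mu$. It is therefore orthogonal to $V^0(x_0)-V^\pi$ and to every $\pi_se_s/m_s$. The variance of `DRUnknown` is thus $\sigma^2(m^\phi)+\sum_t\mathbb EC_t^2$.

Part (b) follows from convexity of $m\mapsto\sigma^2(m)$. ∎

## B Limitations

The overlap bound in Assumption 2 is stronger than the square integrability assumed by Lee and Paik (2024), although we impose it only on averages. The horizon is fixed, and the boundary case $\alpha=2$ is left open. We prove efficiency only when the average logger converges. The efficiency bound is the one for history-dependent environments, and we do not claim to reach the smaller Markov bound of Kallus and Uehara (2020). Finally, the constants are large and the optimization problems need not be tractable. We report no experiments and make no claim about small samples.
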